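# Minimax rates for Gaussian functional reduced rank regression and the cost of an unknown error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear regression of a functional response on a functional predictor when the coefficient has rank at most a fixed number and its predictor directions lie in a reproducing kernel Hilbert space. The published convergence rate for this model is the same as without the rank constraint. For fully observed curves with independent Gaussian predictors and errors, and under polynomial conditions on their eigenvalues, we determine the minimax prediction risk up to constants. It depends on the signal strength and on a sequence that measures the roughness of the response directions relative to the error. The risk equals $1/n$ plus the classical rate at an explicit effective sample size. One formula covers known and unknown error covariances, and the two rates can differ by a power of $n$. A weighted reduced rank estimator attains both.

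*Keywords:* Functional response, Minimax lower bound, Reduced rank regression, Reproducing kernel Hilbert space, Wishart distribution.

## 1. Introduction

A standard model for the dependence of one random curve on another is

$$Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t), \tag{1}$$

where $X,Y,\epsilon$ are centered random elements of $L^2=L^2([0,1])$. Minimax rates for (1) are given in [9, 12, 15], and in [19] for discretely observed curves. Lin et al. [13] proposed the reduced rank form

$$\beta(t,s)=\sum_{j=1}^r a_j(t)b_j(s), \tag{2}$$

with $a_1,\dots,a_r$ orthonormal in $L^2$ and $b_1,\dots,b_r$ in a reproducing kernel Hilbert space $\mathcal H_K$. When the covariance operator of $K^{1/2}X$ has eigenvalues of order $j^{-\alpha}$, their estimator has squared prediction error $O_p\{n^{-\alpha/(\alpha+1)}\}$. This is also the minimax rate without (2) [12], and for a scalar response [4]. They noted that their theory does not show the gain in efficiency seen in their simulations. Brogat-Motte et al. [3] later proved that projecting a ridge estimator can reduce the constant in a risk bound. Here we ask how much (2) is worth to the best possible estimator.

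The reason to expect more than a constant is visible for $r=1$. Every linear functional of $Y$ then measures the same factor $\langle b,X\rangle$ with noise. If $\Sigma$ is the error covariance, the best such measurement has noise variance $1/\langle a,\Sigma^{-1}a\rangle$. This vanishes when $a$ is too rough to lie in the range of $\Sigma^{1/2}$. The same mechanism gives near perfect classification of functional data [2, 6], and weighting by $\Sigma^{-1}$ is classical in reduced rank regression [1, 10]. In (2), however, the measurement must be learned while $a$, $b$ and $\Sigma$ are all unknown and the signal may be weak. The minimax rate depends on how much of it can be learned.

We determine this rate for Gaussian predictors and errors. Suppose that the eigenvalues of $\Sigma$ are at most $k^{-\eta}$, and that every unit vector $a$ in the span of the response directions satisfies $\langle a,(\Sigma+k^{-\eta}I)^{-1}a\rangle\gtrsim w_k$ for all $k$. Theorem 1 gives the minimax risk for every nondecreasing sequence $w_k$ with $w_k/k$ nonincreasing, and for every lower bound on the signal strength. For example, let $w_k=k^\kappa$, let $\Sigma$ be unknown, and allow arbitrarily weak signals. The risk is then of order

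$$n^{-\alpha/(\alpha+1-\kappa)}\quad(0\le\kappa<1/2),\qquad n^{-\alpha(2\kappa+1)/(2\alpha+1)}+n^{-1}\quad(1/2<\kappa\le1).$$

When $\Sigma$ is known, the first rate is unchanged, but the risk drops to order $1/n$ at $\kappa=1/2$. The gap arises because roughness beyond the first $n$ error components is of no use when $\Sigma$ must be learned. We prove this through the Fisher information of a rank-one shift of a Wishart matrix, which shows that even an exactly noise-free response coordinate can be hidden.

Our estimator is related to functional regression by canonical analysis [8]. In finite dimensions, rates for canonical directions that improve as the correlations approach one appear in [14]. Our perturbation bound is in the spirit of [5], and our approximation bound uses an argument from [7]. We know of no published minimax result for (2) that depends on the position of the $a_j$ relative to $\Sigma$.

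Section 2 defines the estimator and states the results. Section 3 gives examples and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimation and convergence rate

### 2.1. Estimator definition

We take the kernel operator $K$ to be bounded, positive and injective, so that $\|K^{1/2}f\|_{\mathcal H_K}=\|f\|$. Put $\xi=K^{1/2}X$, $b_j=K^{1/2}f_j$ and $\Theta=\sum_j a_j\otimes f_j$, where $(a\otimes f)g=\langle f,g\rangle a$. The model becomes $Y=\Theta\xi+\epsilon$. Let $T$ be the covariance operator of $\xi$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and eigenfunctions $e_j$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$.

Write $\mathrm E^*$ for expectation over an independent copy $X^*$ of $X$, and set $\xi^*=K^{1/2}X^*$. We use two losses,

$$\mathcal L=\mathrm E^*\Big\|\int_0^1\hat\beta(\cdot,s)X^*(s)\,ds-\Theta\xi^*\Big\|^2,\qquad \mathcal L_0=\min_{g_1,\dots,g_r\in L^2}\mathrm E^*\Big\|\sum_{j=1}^r g_j\langle\hat b_j,X^*\rangle-\Theta\xi^*\Big\|^2 .$$

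The first is the prediction error. The second is the part of the regression that the estimated factors cannot explain.

Split an independent sample of size $n$ into four parts of size $m=\lfloor n/4\rfloor$. The fourth part is used only in Section 2.3. The tuning parameters are an integer $N$ and finitely many ridge parameters $\mu_k>0$ with weights $\pi_k\ge0$.

1. From the first part, form the features $\mathbf u(x)=(\langle x,KX_1\rangle,\dots,\langle x,KX_N\rangle)^\top$.

2. In the second part, let $\mathbf U$ be the $m\times N$ matrix of features and let $\mathbf Y:L^2\to\mathbb R^m$ have the responses as rows. Put $\mathbf G=\mathbf U^\top\mathbf U$ and
$$\mathbf M=\mathbf G^{-1/2}\mathbf U^\top\mathbf Y,\qquad \hat\Sigma=\frac{\mathbf Y^*\mathbf Y-\mathbf M^*\mathbf M}{m-N},\qquad Q=\sum_k\pi_k(\hat\Sigma+\mu_kI)^{-1}.$$
If $\Sigma$ is known, it replaces $\hat\Sigma$. Let $\hat{\mathbf V}$ contain the leading $r$ eigenvectors of the $N\times N$ matrix $\mathbf MQ\mathbf M^*$. Define $\hat b_1,\dots,\hat b_r$ by $(\langle\hat b_j,x\rangle)_{j\le r}=\hat{\mathbf V}^\top\mathbf G^{-1/2}\mathbf u(x)$.

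3. In the third part, regress $Y$ on these $r$ factors by least squares. The coefficients $\hat a_j$ give $\hat\beta(t,s)=\sum_j\hat a_j(t)\hat b_j(s)$.

The estimator is unchanged if $Q$ is multiplied by a positive number or the features undergo an invertible linear map. It does not use the law of $X$ or the operator $K^{1/2}$.

### 2.2. Minimax rates

Fix $r\ge1$, $\alpha>1$, $\eta>1$ and $c_0>0$. Let $(w_k)$ be a nondecreasing sequence with $w_1=1$ and $w_k/k$ nonincreasing. Let $0\le\vartheta\le\gamma_1/2$, possibly depending on $n$. We make the following assumptions.

(A1) $X$ is centered Gaussian, $T$ is injective, and $\gamma_j\asymp j^{-\alpha}$.

(A2) $\Theta$ has rank at most $r$ and $\|\Theta\|_{\rm HS}^2=\sum_j\|b_j\|_{\mathcal H_K}^2\le1$. The nonzero eigenvalues of $\Theta T\Theta^*$ are at least $\vartheta$.

(A3) $\epsilon$ is centered Gaussian and independent of $X$, and $\sigma_k\le k^{-\eta}$ for all $k$.

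(A4) $\langle a,(\Sigma+k^{-\eta}I)^{-1}a\rangle\ge c_0w_k\|a\|^2$ for all $k\ge1$ and all $a$ in the range of $\Theta$.

The operator $\Theta T\Theta^*$ is the covariance of $\mathrm E(Y\mid X)$. Its eigenvalues need not be distinct, and $\vartheta=0$ imposes no condition on the signal strength. Assumption (A4) is a lower bound on the precision available from about $k$ error components. It holds automatically when $w_k\equiv1$ and $c_0\le1/2$.

Let $\mathcal D=\{1,2,4,\dots\}$. For $q\ge1$ and $h>0$, define

$$I_q(h)=\min_{k\in\mathcal D,\ k\le q}\Big\{w_k+h\sum_{j\in\mathcal D,\ k<j\le q}\frac{w_j^2}{j}\Big\},\qquad I_\infty(h)=\lim_{q\to\infty}I_q(h)\in[1,\infty].$$

Here $h$ represents the total signal energy in the sample. Coarse scales contribute their full precision. At a fine scale $j$ the response direction can only partly be learned, and the contribution is $hw_j^2/j$. Put

$$\psi_n=\inf\big\{\psi>0:\ \psi^{1+1/\alpha}\,n\,I_q\{n(\vartheta+\psi)\}\ge1\big\}. \tag{3}$$

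Thus $\psi_n$ is the classical rate at the effective sample size $nI_q$.

**Theorem 1.** *Fix a law of $X$ satisfying (A1), and let $\mathcal P$ be the set of pairs $(\Theta,\Sigma)$ satisfying (A2)–(A4). In (3), take $q=n$ if $\Sigma$ is unknown, and $q=\infty$ if estimators may depend on $\Sigma$. There is $c_*>0$, depending only on $\eta$, such that for $c_0\le c_*$ and $n\ge n_0$,*

$$\inf_{\hat\beta}\sup_{\mathcal P}\mathrm E\mathcal L\asymp\psi_n+\frac1n .$$

*If $\Sigma$ is unknown and $r=1$, then also $\inf_{\hat b}\sup_{\mathcal P}\mathrm E\mathcal L_0\asymp\psi_n$. The upper bounds hold for every $c_0>0$ and are attained by the estimator of Section 2.1 with suitable tuning parameters. The implied constants and $n_0$ depend only on $r,\alpha,\eta,c_0$ and the constants in (A1).*

**Corollary 1.** *In the setting of Theorem 1, the minimax prediction risk is $o\{n^{-\alpha/(\alpha+1)}\}$ if and only if $w_k\to\infty$. If $w_k=k^\kappa$ with $0\le\kappa\le1$, then $\psi_n$ has the following order.*

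| | $\kappa<1/2$ | $\kappa=1/2$ | $\kappa>1/2$ |
|---|---|---|---|
| $\Sigma$ unknown, $\vartheta=0$ | $n^{-\frac{\alpha}{\alpha+1-\kappa}}$ | $(n^2\ln n)^{-\frac{\alpha}{2\alpha+1}}$ | $n^{-\frac{\alpha(2\kappa+1)}{2\alpha+1}}$ |
| $\Sigma$ known, $\vartheta=0$ | $n^{-\frac{\alpha}{\alpha+1-\kappa}}$ | $0$ | $0$ |
| $\Sigma$ unknown, $\vartheta>0$ fixed | $n^{-\frac{\alpha(1+\kappa)}{\alpha+1}}$ | $n^{-\frac{3\alpha}{2(\alpha+1)}}$ | $n^{-\frac{\alpha(1+\kappa)}{\alpha+1}}$ |
| $\Sigma$ known, $\vartheta>0$ fixed | $n^{-\frac{\alpha}{(\alpha+1)(1-\kappa)}}$ | $0$ | $0$ |

In the four rows, the prediction risk is of order $1/n$ exactly when $\kappa$ is at least

$$\frac{\alpha+1}{2\alpha},\qquad\frac12,\qquad\frac1\alpha,\qquad\frac1{\alpha+1},$$

respectively. Not knowing $\Sigma$ therefore costs a power of $n$ when $\vartheta=0$ and $1/2\le\kappa<(\alpha+1)/(2\alpha)$, and when $\vartheta>0$ is fixed and $0<\kappa<1/\alpha$. The second part of Theorem 1 shows that the minimax factor loss can be of smaller order than $1/n$.

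### 2.3. The role of the weights and their selection

Let $\hat T=n^{-1}\sum_i\xi_i\otimes\xi_i$, and let $\hat\Theta_\lambda=n^{-1}\sum_i(Y_i\otimes\xi_i)(\hat T+\lambda I)^{-1}$ be the ridge estimator. The estimators of [3, 13] have the form $\hat P\hat\Theta_\lambda$, where $\hat P$ is an orthogonal projection in the response space. Such estimators miss the improvement in Theorem 1.

**Proposition 1.** *Assume (A1) and (A3). Fix $0<\vartheta\le\gamma_1/2$ and a unit vector $a$ with $\langle a,\Sigma a\rangle>0$. For any nonrandom $\lambda_n>0$ and any data-dependent orthogonal projection $\hat P$, the supremum of $\mathrm E\mathcal L$ for $\hat P\hat\Theta_{\lambda_n}$, over all $\Theta=a\otimes f$ satisfying (A2), is at least a constant times $n^{-\alpha/(\alpha+1)}$.*

The tuning parameters in Theorem 1 depend on the class. For polynomial sequences they can be chosen from the data. Consider the estimators with $Q=(\hat\Sigma+\mu I)^{-1}$, where $\mu=2^{-l}$ for an integer $0\le l\le(\ln n)^2$, and $N\in\mathcal D$ with $r+8\le N\le m/2$. Select the one with the smallest sum of squared prediction errors on the fourth part of the sample.

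**Theorem 2.** *Assume (A1)–(A4) with $w_k=k^\kappa$, where $\kappa\in[0,1]$ and $\kappa\ne1/2$. Uniformly over $\mathcal P$, the selected estimator satisfies $\mathcal L=O_p\{\psi_n+(\ln\ln n)/n\}$, with $q=n$ in (3).*

This estimator uses none of $\alpha,\eta,\kappa,\vartheta$ or $\Sigma$.

## 3. Examples

In these examples $r=1$, and $\varphi_j$ denotes the $j$th eigenfunction of $\Sigma$.

*Example 1.* Let $\sigma_j=j^{-\eta}$ and $\langle a,\varphi_j\rangle^2\asymp j^{-\delta}$, with $\eta\le\delta<\eta+1$. Summing over $j\le k$ gives (A4) with $\kappa=\eta+1-\delta$. Take $\alpha=\eta=2$ and $\delta=2.4$. Over the resulting class with $\vartheta=0$, the minimax risk is of order $n^{-0.88}$ for unknown $\Sigma$ and $n^{-1}$ for known $\Sigma$. Projected ridge estimators cannot improve on $n^{-2/3}$.

*Example 2.* Let $\epsilon$ be Brownian motion and $a=\sqrt2\,\mathbf 1_{[1/2,1]}$. Then $\sigma_j=\{(j-1/2)\pi\}^{-2}$ and $\langle a,\varphi_j\rangle^2=2\sigma_j$. Hence (A4) holds with $\eta=2$ and $\kappa=1$. The risk is $O(1/n)$ for every $\alpha>1$, although neither the jump nor $\Sigma$ is known.

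*Example 3.* In the first simulation of [13], $a$ is proportional to $\sin(2\pi t)$ and the error lies in the span of $\cos(j\pi t)$, $2\le j\le10$. Since $a$ is not in that span, (A4) holds with $\kappa=1$, after rescaling $Y$ to meet (A2) and (A3).

## 4. Conclusion

In the Gaussian model, the value of a rank constraint is described by one information function. It is summed over all scales when the error covariance is known, and only up to the sample size when it is not. The resulting rates extend from the classical one to the parametric one.

The results concern a fixed rank, Gaussian predictors, and Gaussian errors independent of the predictors. These assumptions are stronger than the moment conditions of [13]. The curves are also fully observed, and measurement error on a grid would limit the precision in (A4). We have not determined the rates in those settings, and we have not studied the estimator numerically.

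## Appendix. Proofs

The letters $c,C$ denote positive constants, and $|\cdot|$ is the Euclidean norm. Sums over scales run through $\mathcal D$. Let $\bar n$ be the largest element of $\mathcal D$ not exceeding $n$, so that $I_n=I_{\bar n}$.

For $k,q\in\mathcal D$ with $k\le q$, the definition of $I_q$ and the inequality $w_{2q}\le2w_q$ give

$$1\le I_q\le w_q,\qquad I_q\le I_{2q}\le3I_q,\qquad I_q(h')\le(1+h'/h)I_q(h), \tag{4}$$

$$I_q(h)\ge\min(w_k,\ hw_k^2/k). \tag{5}$$

For (5), either the minimizing index is at least $k$, or the sum contains the term $j=k$.

By (4), $\psi_n\le n^{-\alpha/(\alpha+1)}$. When $q=n$ we also have

$$n^{-2\alpha/(\alpha+1)}\le\psi_n\le1/w_{\bar n}. \tag{6}$$

The left inequality follows from $I_n\le n$. For the right one, take $\psi=1/w_{\bar n}$. Then (5) gives $I_n\{n(\vartheta+\psi)\}\ge w_{\bar n}$, so the left side of the inequality in (3) is at least $nw_{\bar n}^{-1/\alpha}\ge1$.

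### A.1. Upper bounds

**Lemma 1.** *For $q\in\mathcal D$ and $h>0$, there are weights $\pi_k\ge0$ on $\{k\in\mathcal D:k\le q\}$ such that $J=\sum\pi_kw_k\ge I_q(h)/8$ and*

$$\sum\pi_k\le1,\qquad\sum k\pi_k^2\le1+4hJ. \tag{7}$$

*Proof.* Put $S_k=\sum_{k<j\le q}w_j^2/j$, and let $k$ be the smallest scale with $w_k\ge hS_k$. Then $I_q(h)\le2w_k$. If $k=1$ or $4hw_k\ge k$, put weight one on $k$.

Otherwise, minimality gives

$$w_k/2\le w_{k/2}<hw_k^2/k+hS_k<w_k/4+hS_k.$$

Take $\pi_j=hw_j/j$ for $k<j\le q$. Then $J=hS_k>w_k/4$ and $\sum j\pi_j^2=hJ$. By the Cauchy–Schwarz inequality, $(\sum\pi_j)^2\le hJ/k\le hw_k/k<1$. ∎

Given the first part of the sample, define

$$v=\sum_j\min_{\mathbf c\in\mathbb R^N}\Big\|T^{1/2}\Big(f_j-\sum_{i\le N}c_i\xi_i\Big)\Big\|^2.$$

This is the variance of the part of $\Theta\xi$ that the features do not explain.

**Lemma 2.** *For $N\ge8$, $(\mathrm Ev^2)^{1/2}\le CN^{-\alpha}$.*

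*Proof.* Fix $f$ and let $k=\lfloor N/2\rfloor$. Write $\langle\xi_i,e_l\rangle=\gamma_l^{1/2}\Omega_{li}$, where the $\Omega_{li}$ are independent standard normal. Let $\mathbf\Omega$ consist of the first $k$ rows. Put $y_l=\gamma_l^{-1/2}\langle f,e_l\rangle$ for $l\le k$, and $\mathbf c=\mathbf\Omega^\top(\mathbf\Omega\mathbf\Omega^\top)^{-1}y$.

The first $k$ coordinates of $f-\sum c_i\xi_i$ vanish, so the squared error is at most

$$2\gamma_k\|f\|^2+2\sum_{l>k}\gamma_l^2\Big(\sum_i\Omega_{li}c_i\Big)^2.$$

The vector $\mathbf c$ is independent of the rows $l>k$. Moreover $|\mathbf c|^2$ has the law of $|y|^2/\chi^2_{N-k+1}$, and $|y|^2\le\|f\|^2/\gamma_k$. By Minkowski's inequality, the root mean square of the display is at most

$$C\Big\{\gamma_k+(k\gamma_k)^{-1}\sum_{l>k}\gamma_l^2\Big\}\|f\|^2\le CN^{-\alpha}\|f\|^2.$$

Sum over $f=f_j$. ∎

**Lemma 3.** *Let $\mathbf Z,\tilde{\mathbf Z}$ be $N\times r_0$ matrices with $r_0\le r\le N$. Let $\mathbf W\succeq J'\mathbf I$ with $J'>0$, and let $\mathbf D$ be symmetric. Let $\mathbf P$ project on the leading $r$ eigenvectors of $\tilde{\mathbf Z}\mathbf W\tilde{\mathbf Z}^\top+\mathbf D$. Put $\zeta=\|\tilde{\mathbf Z}-\mathbf Z\|$, $\delta=\|\mathbf D\|/J'$ and $t=\lambda_{\min}(\mathbf Z^\top\mathbf Z)$. For every $u>0$,*

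$$\|(\mathbf I-\mathbf P)\mathbf Z\|^2\le C\{\zeta^2+u+\delta^2/(u+t)\}.$$

*Proof.* By Weyl's inequality, the eigenvalues after the $r$th have modulus at most $\|\mathbf D\|$. Hence $|\tilde{\mathbf Z}\mathbf W\tilde{\mathbf Z}^\top y|\le2\|\mathbf D\|$ for every unit $y$ with $\mathbf Py=0$.

Choose such a $y$ with $|\tilde{\mathbf Z}^\top y|=x:=\|(\mathbf I-\mathbf P)\tilde{\mathbf Z}\|$. Taking the inner product with $y$ gives $x^2\le2\delta$. The smallest singular value of $\tilde{\mathbf Z}$ is at least $\sqrt t-\zeta$, so also $x(\sqrt t-\zeta)\le2\delta$. Therefore

$$x^2(x^2+t)\le12\delta^2+2x^2\zeta^2.$$

If $x^2\ge\max(u,4\zeta^2)$, this yields $x^2\le24\delta^2/(u+t)$. Finally, $\|(\mathbf I-\mathbf P)\mathbf Z\|\le x+\zeta$. ∎

We use the following consequence of [11, Corollary 2]. There is an absolute constant $c>0$ with this property. If $\hat S$ is the sample covariance of $\nu\ge1/c$ independent centered Gaussian elements with covariance $S$, where $\|S\|\le1$ and $\operatorname{tr}S\le c\nu$, then

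$$\Pr(\|\hat S-S\|>1/2)\le e^{-c\nu}. \tag{8}$$

**Lemma 4.** *There is $c_1>0$, depending only on $\eta$, for which the following holds. Let $n^{-2}\le\psi\le3$, $h=n(\vartheta+\psi)$, and $N\asymp\psi^{-1/\alpha}$ with $r+8\le N\le c_1n$. Let weights on the scales $k\le q'$ satisfy (7) and $\psi^{1+1/\alpha}nJ\ge c$, and let $k^{-\eta}\le\mu_k\le2k^{-\eta}$. If $\Sigma$ is unknown, assume also that $q'\le c_1n$ and $\psi w_{q'}\le3$. Then, uniformly over $\mathcal P$,*

$$\mathrm E\mathcal L_0\le C\psi,\qquad\mathrm E\mathcal L\le C(\psi+1/n).$$

*Proof.* **Step 1: a finite regression.** Condition on the first part of the sample, and normalize the features to be standard normal. Let $r_0$ be the rank of $\Theta$. We may assume $r_0\ge1$, since otherwise $\mathcal L_0=0$. Let $A$ be an isometry from $\mathbb R^{r_0}$ onto the range of $\Theta$. Joint normality gives

$$\Theta\xi=A(\mathbf F^\top\mathbf u+\boldsymbol\rho),\qquad\boldsymbol\rho\sim\mathcal N(0,\mathbf S),\qquad\operatorname{tr}\mathbf S=v,$$

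with $\boldsymbol\rho$ independent of $\mathbf u$. By (A2), $\mathbf F^\top\mathbf F\succeq(\vartheta-v)_+\mathbf I$.

Given $\mathbf U$, we have

$$\mathbf M=(\mathbf Z+\mathbf R)A^*+\mathbf E,\qquad\mathbf Z=\mathbf G^{1/2}\mathbf F.$$

The rows of $\mathbf R$ and $\mathbf E$ are independent, with laws $\mathcal N(0,\mathbf S)$ and $\mathcal N(0,\Sigma)$. Independently of them, $\hat\Sigma$ is the sample covariance of $m-N$ Gaussian elements with covariance $\Sigma'=\Sigma+A\mathbf SA^*$.

**Step 2: the weight operator.** Put $D_k=\Sigma(\Sigma+\mu_kI)^{-1}$. By (A3), $\operatorname{tr}D_k\le k\eta/(\eta-1)$. The analogous trace for $\Sigma'$ is larger by at most $r$.

Apply (8) to the features. When $\Sigma$ is unknown, apply it also to the residuals multiplied by $(\Sigma'+q'^{-\eta}I)^{-1/2}$. For small $c_1$, outside an event of probability $2e^{-cn}$, we obtain $\mathbf G\succeq(m/2)\mathbf I$ and, in the unknown case,

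$$\tfrac12(\Sigma'+\mu I)\preceq\hat\Sigma+\mu I\preceq\tfrac32(\Sigma'+\mu I)\quad\text{for all }\mu\ge q'^{-\eta}.$$

Since $\mathcal L_0\le\gamma_1$ always, the exceptional event contributes $O(\psi)$. We now condition on $\mathbf U$ and $\hat\Sigma$ outside it.

Let $\Gamma=Q^{1/2}\Sigma Q^{1/2}$. It has the same nonzero eigenvalues as $\Sigma^{1/2}Q\Sigma^{1/2}\preceq2\sum\pi_kD_k$. Hence $\|\Gamma\|\le2$ and

$$\operatorname{tr}\Gamma^2\le C\sum_{j,k}\pi_j\pi_k\min(j,k)\le C\sum_kk\pi_k^2\le C(1+hJ). \tag{9}$$

The middle inequality holds because $\sum_{j\in\mathcal D}\{\min(j,k)/\max(j,k)\}^{1/2}\le6$ for each $k\in\mathcal D$.

The Woodbury identity and (A4) give

$$A^*(\Sigma'+\mu_kI)^{-1}A=\big[\{A^*(\Sigma+\mu_kI)^{-1}A\}^{-1}+\mathbf S\big]^{-1}\succeq\frac{cw_k}{1+vw_k}\mathbf I .$$

Put $B=Q^{1/2}A$. It follows that $B^*B\succeq J'\mathbf I$ with $J'=cJ/\Lambda$. Here $\Lambda=1+vw_{q'}$ if $\Sigma$ is unknown, and $\Lambda=1$ if it is known. Lemma 2 gives $\mathrm E\Lambda^2\le C$.

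**Step 3: the factors.** Let $P_B$ project on the range of $B$, and put

$$\tilde{\mathbf Z}=\mathbf Z+\mathbf R+\mathbf EQ^{1/2}B(B^*B)^{-1},\qquad\mathbf E_\perp=\mathbf EQ^{1/2}(I-P_B).$$

Then

$$\mathbf MQ\mathbf M^*=\tilde{\mathbf Z}B^*B\tilde{\mathbf Z}^\top+\mathbf E_\perp\mathbf E_\perp^* .$$

The conditional mean of the last term is a multiple of the identity. Subtracting it leaves the eigenvectors unchanged, and we call the remainder $\mathbf D$.

For a unit vector $y$, the variable $y^\top\mathbf Dy$ is a centered weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of a compression of $\Gamma$. Bernstein's inequality and a $1/4$-net of size $9^N$ [17, Sections 2.8 and 4.4] give, with conditional probability at least $1-2e^{-x}$,

$$\|\mathbf D\|\le C\big[\{(N+x)\operatorname{tr}\Gamma^2\}^{1/2}+(N+x)\|\Gamma\|\big].$$

Together with (9) and a direct variance calculation, this yields the conditional bounds

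$$\mathrm E\|\mathbf D\|^2\le C(N^2+NhJ),\qquad\mathrm E\|\tilde{\mathbf Z}-\mathbf Z\|^2\le Nv+2Nr/J'.$$

Apply Lemma 3 with $u=(m/2)(\psi+v)$. Since $t\ge(m/2)(\vartheta-v)_+$, we have $u+t\ge ch$. With $\mathbf P=\hat{\mathbf V}\hat{\mathbf V}^\top$,

$$\mathcal L_0\le v+\|\mathbf G^{-1/2}(\mathbf I-\mathbf P)\mathbf Z\|_{\rm HS}^2\le v+(2r/m)\|(\mathbf I-\mathbf P)\mathbf Z\|^2.$$

The conditional mean of $\mathcal L_0$ is therefore at most

$$C\Big[v+\psi+\frac{N\Lambda}{nJ}+\frac{\Lambda^2(N^2+NhJ)}{nJ^2h}\Big]\le C(v+\Lambda^2\psi),$$

because $N/J\le Cn\psi\le Ch$. Lemma 2 now gives $\mathrm E\mathcal L_0\le C\psi$.

**Step 4: the final regression.** Given the factors, the third part follows a Gaussian linear model with $r$ regressors and total residual variance $\mathcal L_0+\operatorname{tr}\Sigma$. The conditional mean of $\mathcal L$ is

$$\mathcal L_0+\frac{r(\mathcal L_0+\operatorname{tr}\Sigma)}{m-r-1}.$$

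This proves the second bound. ∎

**Proof of the upper bounds in Theorem 1.** If $\Sigma$ is unknown, take $\psi=2\psi_n$, and let $q'$ be the largest scale not exceeding $c_1n$. By (4), $I_{q'}\ge cI_n$. By (6), $\psi w_{q'}\le2$.

If $\Sigma$ is known, take $\psi=2\psi_n+1/n$. Choose a finite $q'$ with $\psi^{1+1/\alpha}nI_{q'}\{n(\vartheta+\psi)\}\ge1/2$.

In both cases $N=r+8+\lceil\psi^{-1/\alpha}\rceil$ is $o(n)$, since $\alpha>1$. Apply Lemma 4 with $\mu_k=k^{-\eta}$ and the weights from Lemma 1. ∎

### A.2. Lower bounds

Let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is convex, subadditive over products, and does not increase under Markov kernels. Suppose that $\sqrt{p_x}$ is continuously differentiable in $x$, and that the Fisher information in every unit direction is at most $F$ on the segment from $x$ to $x'$. Integrating along the segment gives

$$H^2(p_x,p_{x'})\le F|x-x'|^2/4. \tag{10}$$

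In particular, $F=1$ for the family $\mathcal N(x,\mathbf I)$.

**Lemma 5.** *Let $n\ge2$ and $x,x'\in\mathbb R^n$. Let $g\sim\mathcal N(0,\mathbf I_n)$, let $\varsigma$ be a uniform sign, and let $\mathbf W$ be an $n\times n$ standard Wishart matrix with $d\ge4n$ degrees of freedom, all independent. The squared Hellinger distance between the laws at $x$ and $x'$ is at most*

*(i) $C\min(1,|x|^2+|x'|^2)\,|x-x'|^2$ for the vector $\varsigma x+g$;*

*(ii) $n^{-1}(|x|^2+|x'|^2)\,|x-x'|^2$ for the matrix $xx^\top+\mathbf W$;*

*(iii) $C|x-x'|^2$ for the matrix $xx^\top+(x+g)(x+g)^\top+\mathbf W$.*

*Proof.* (i) Convexity gives the bound $|x-x'|^2/4$. At the observation $y$, the score in a unit direction $e$ is $(e^\top y)\tanh(x^\top y)-e^\top x$. For $|x|\le1$, its variance is at most $\mathrm E\{(e^\top y)^2(x^\top y)^2\}\le C|x|^2$. Apply (10).

(ii) Put $\nu=d-n-1>4$. At a positive definite matrix $\mathbf O$, the density equals a factor free of $x$ times

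$$e^{|x|^2/2}(1-x^\top\mathbf O^{-1}x)_+^{\nu/2}.$$

Its square root is continuously differentiable in $x$. The score in direction $e$ is $e^\top x-\nu e^\top\mathbf W^{-1}x$. The inverse Wishart moments [18] are

$$\mathrm E\mathbf W^{-1}=\frac{\mathbf I}\nu,\qquad\operatorname{var}(\mathbf W^{-1})_{11}=\frac2{\nu^2(\nu-2)},\qquad\operatorname{var}(\mathbf W^{-1})_{12}=\frac1{(\nu+1)\nu(\nu-2)}.$$

The two entries are uncorrelated by sign symmetry. By rotation invariance, the Fisher information is at most $2|x|^2/(\nu-2)\le2|x|^2/n$. Apply (10).

(iii) Since $H^2\le2$, we may assume $|x-x'|\le1$. With $y=2x+g$, the matrix equals

$$\tfrac12yy^\top+\Big\{\tfrac12(y-2x)(y-2x)^\top+\mathbf W\Big\}.$$

It suffices to bound the distance when both $y$ and the matrix in braces are observed. First change $x$ to $x'$ only in the conditional law of that matrix given $y$. By (ii), the squared distance is at most

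$$n^{-1}\mathrm E(|y-2x|^2+|y-2x'|^2)\,|x-x'|^2\le4|x-x'|^2.$$

Then change the law of $y$, at squared distance at most $|x-x'|^2$. The triangle inequality completes the proof. ∎

**Lemma 6.** *Let $q\in\{n,\infty\}$ and $h>0$. There is a prior on pairs $(a,\Sigma)$ with the following properties.*

- *The vector $a$ has unit norm, and (A3) and (A4) hold for $\Sigma$ and $a$ with a constant $c_*\le1/2$ depending only on $\eta$.*
- *For a fixed unit vector $\varphi_1$, $\langle a,\varphi_1\rangle$ is nonrandom and at least $c$. If $q=\infty$, then $\Sigma$ is nonrandom.*
- *For $z\in\mathbb R^n$, the law $P_z$ of $(z_ia+\epsilon_i)_{i\le n}$, averaged over the prior, satisfies*

$$H^2(P_z,P_{z'})\le CI_q(h)\Big(1+\frac{|z|^2+|z'|^2}h\Big)|z-z'|^2. \tag{11}$$

*Proof.* **The visible scales.** Fix an orthonormal basis $(\varphi_j)$. For each scale $k\le q$, give the $k$ coordinates $j=k,\dots,2k-1$ independent errors of variance $(2k)^{-\eta}$. Put $\delta_k=w_k-w_{k/2}$, with $w_{1/2}=0$. On these coordinates let

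$$\langle a,\varphi_j\rangle=\pm\{c_2(2k)^{-\eta}\delta_k/k\}^{1/2}.$$

The sign is positive for $j=1$. The other signs are independent and uniform. The constant $c_2$ normalizes $a$.

**The hidden scales.** If $q=n$, add a space $\mathcal V$ spanned by $4n+2$ further basis vectors. One of them, $v_0$, has no error. The others have independent errors of variance $(6n)^{-\eta}$, and we call one of these $v_1$. Give $a$ the coefficient $\{c_2(6n)^{-\eta}w_{\bar n}\}^{1/2}$ on $v_0$. If $hw_{\bar n}>\bar n$, give it the same coefficient on $v_1$.

Finally, apply one Haar-distributed orthogonal transformation of $\mathcal V$ to both $a$ and the error. All remaining coordinates of $a$ and the error are zero.

**Membership in the class.** Since $\delta_1=1$, $w_k\le k$ and $\eta>1$, the constant $c_2$ is bounded above and below in terms of $\eta$. When $q=n$ there are at most $6n$ noisy coordinates. Thus (A3) holds in both cases.

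Let $j\ge1$, and let $k$ be the largest scale not exceeding $j$. If $k\le q$, the scales up to $k$ give

$$\langle a,(\Sigma+j^{-\eta}I)^{-1}a\rangle\ge\frac{c_2w_k}{1+2^\eta}\ge\frac{c_2w_j}{2(1+2^\eta)}.$$

Otherwise $q=n$ and $j\ge2\bar n$. The error-free direction then contributes

$$c_2w_{\bar n}\{j/(6n)\}^\eta\ge12^{-\eta}c_2w_{\bar n}\,j/\bar n\ge12^{-\eta}c_2w_j.$$

This proves (A4).

**The distance.** Put $h'=|z|^2+|z'|^2$. After standardization, the $n$ observations of a coordinate at scale $k$ form the vector $\pm(c_2\delta_k/k)^{1/2}z+g$. These vectors are independent across coordinates. By Lemma 5(i), their total contribution to $H^2$ is at most

$$C\Big\{1+\sum_{k\le q}\delta_k\min(1,h'\delta_k/k)\Big\}|z-z'|^2\le CI_q(h')|z-z'|^2.$$

For the last step, split the sum at any scale. The first portion telescopes, and $\delta_k\le w_k$ in the second. For $q=\infty$, pass to the limit. By (4), this contribution is bounded by the right side of (11).

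Because of the random rotation, the observations in $\mathcal V$ can be generated from their $n\times n$ Gram matrix by a kernel that does not depend on $z$. Put $x=(c_2w_{\bar n})^{1/2}z$. There are two cases.

If $hw_{\bar n}\le\bar n$, the standardized Gram matrix is the one in Lemma 5(ii). Its contribution is at most $C(h'w_{\bar n}^2/\bar n)|z-z'|^2$.

If $hw_{\bar n}>\bar n$, it is the one in Lemma 5(iii). Its contribution is at most $Cw_{\bar n}|z-z'|^2$.

In both cases (5) gives (11). ∎

**Proof of the lower bounds in Theorem 1.** Suppose $\psi_n>0$. Put $\psi=\psi_n/2$, $h=n(\vartheta+\psi)$ and $N=\lceil\psi^{-1/\alpha}\rceil$. By (3),

$$\psi^{1+1/\alpha}nI_q(h)<1.$$

Let $N\rho^2=c_3\gamma_{2N}$, where $c_3\le1/4$ will be chosen small, and let $\theta_0=(\vartheta+N\rho^2)^{1/2}$. For $\tau\in\{-1,1\}^N$, define

$$f_\tau=\theta_0\gamma_1^{-1/2}e_1+\rho\sum_{j=1}^N\tau_j\gamma_{N+j}^{-1/2}e_{N+j}.$$

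Then $\|f_\tau\|^2\le1$ and $\|T^{1/2}f_\tau\|^2=\vartheta+2N\rho^2$. Draw $(a,\Sigma)$ from Lemma 6 and take $\Theta=a\otimes f_\tau$. Every resulting pair lies in $\mathcal P$.

Given the predictors, the responses have law $P_z$ with $z_i=\langle f_\tau,\xi_i\rangle$. For sign vectors differing in one place, $|z-z'|^2$ is distributed as $4\rho^2\chi_n^2$. Each of $|z|^2$ and $|z'|^2$ is distributed as $(\vartheta+2N\rho^2)\chi_n^2$, and $n(\vartheta+2N\rho^2)\le Ch$. Average (11) over the predictors and use the Cauchy–Schwarz inequality. The squared Hellinger distance between the two sample laws is at most

$$CI_q(h)n\rho^2\le Cc_3\,\psi^{1+1/\alpha}nI_q(h)\le Cc_3.$$

Choose $c_3$ so that this is at most one.

View $\theta_\tau=\langle f_\tau,\xi^*\rangle$ as an element of the space of square-integrable functions of $X^*$, with norm $\|\cdot\|_*$. The variables $g_j=\gamma_j^{-1/2}\langle e_j,\xi^*\rangle$ are orthonormal in this space. Assouad's lemma [16, Theorem 2.12] states that if the laws at neighboring vertices satisfy $H^2\le1$, every estimator of $\tau$ has maximal expected Hamming error at least $cN$. Hence every estimator $\hat\theta$ satisfies

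$$\max_\tau\mathrm E\|\hat\theta-\theta_\tau\|_*^2\ge cN\rho^2\ge c\psi_n. \tag{12}$$

Given $\hat\beta$, let $\hat\theta$ be the $\varphi_1$ coordinate of its prediction, divided by $\langle a,\varphi_1\rangle$. Then $\|\hat\theta-\theta_\tau\|_*^2\le C\mathcal L$. This proves the lower bound $c\psi_n$ for prediction.

Now let $r=1$ and let $\hat b$ be given. Let $\hat u$ be $\langle\hat b,X^*\rangle$ scaled to unit variance, with sign chosen so that $\mathrm E^*(\hat ug_1)\ge0$. Take $\hat u=g_1$ if the variance is zero. Put $\hat\theta=\|\theta_\tau\|_*\hat u$, noting that this norm does not depend on $\tau$.

If $\mathrm E^*(\hat u\theta_\tau)\ge0$, then $\|\hat\theta-\theta_\tau\|_*^2\le2\mathcal L_0$. Otherwise the projection of $\theta_\tau$ on $\hat u$ has a nonpositive $g_1$ coordinate, so $\mathcal L_0\ge\theta_0^2\ge\|\theta_\tau\|_*^2/2$. In both cases $\|\hat\theta-\theta_\tau\|_*^2\le8\mathcal L_0$, and (12) applies.

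For the term $1/n$, take $\Sigma=\varphi_1\otimes\varphi_1$ and $f=e_1/\sqrt2$. Compare $\Theta=\varphi_2\otimes f$ with $\Theta'=(\varphi_2+n^{-1/2}\varphi_1)\otimes f$. Both pairs lie in $\mathcal P$, since $k^\eta\ge w_k$ and $c_0\le1/2$. Their Kullback–Leibler divergence is $\gamma_1/4$, and their squared prediction distance is $\gamma_1/(2n)$. The two-point bound [16, Theorem 2.2] gives a risk of at least $c/n$. ∎

### A.3. Remaining proofs

**Proof of Corollary 1.** If $w_k$ is bounded, so is $I_q$ by (4), and $\psi_n\asymp n^{-\alpha/(\alpha+1)}$. If $w_k\to\infty$, then (5) shows that $I_q(h)\to\infty$ as $n,h\to\infty$. Hence every fixed positive multiple of $n^{-\alpha/(\alpha+1)}$ eventually satisfies the inequality in (3).

For $w_k=k^\kappa$, the terms of the sum in $I_q$ are $j^{2\kappa-1}$, with $j\in\mathcal D$. Summing them gives

$$I_q(h)\asymp\begin{cases}\min\{h^{\kappa/(1-\kappa)},q^\kappa\}&\text{if }\kappa<1/2,\ h\ge1,\\ \min\{1+hq^{2\kappa-1},q^\kappa\}&\text{if }\kappa>1/2.\end{cases}$$

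For $\kappa=1/2$, we have $I_n(h)\asymp h\ln n$ when $1\le h\le n^{1/3}$, and $I_n(h)\asymp n^{1/2}$ when $h\asymp n$. For $\kappa\ge1/2$, $I_\infty=\infty$ and so $\psi_n=0$ when $\Sigma$ is known.

Each nonzero entry of the table makes the left side of the inequality in (3) of order one. Since $I_q$ is nondecreasing in $h$, that entry has the order of $\psi_n$. ∎

**Proof of Proposition 1.** Put $\mathcal E=(\hat\Theta_\lambda-\Theta)T^{1/2}$. By orthogonality,

$$\mathcal L\ge\|\hat P\mathcal E\|_{\rm HS}^2+\vartheta\|(I-\hat P)a\|^2.$$

Writing $a=\hat Pa+(I-\hat P)a$, we obtain

$$\|\mathcal E^*a\|^2\le\mathcal L\,(1+\|\mathcal E\|_{\rm HS}^2/\vartheta). \tag{13}$$

Condition on the predictors. Then $\mathcal E=a\otimes d_0+\sum_i\epsilon_i\otimes d_i$ for fixed $d_0,\dots,d_n$. Let $R$ be the conditional mean of $\|\mathcal E^*a\|^2$. The conditional mean of $\|\mathcal E\|_{\rm HS}^2$ is at most $R\operatorname{tr}\Sigma/\langle a,\Sigma a\rangle$.

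Since $\mathcal E^*a$ is Gaussian, its norm has fourth moment at most $3R^2$. By Hölder's inequality, the mean of this norm is at least $(R/3)^{1/2}$. Take square roots in (13) and apply the Cauchy–Schwarz inequality. The conditional mean of $\mathcal L$ is then at least $c\min(1,R)$.

Now $\mathcal E^*a$ is the error of an estimator of $T^{1/2}f$ that uses only the predictors and the scalar responses $\langle Y_i,a\rangle$. Projecting this estimator on the ball of radius $\gamma_1^{1/2}$ gives conditional risk at most $\min(R,4\gamma_1)$. The scalar model satisfies (11) with a constant in place of $I_q(h)$. The argument for (12), with $\psi=n^{-\alpha/(\alpha+1)}$, therefore gives

$$\sup_f\mathrm E\min(1,R)\ge cn^{-\alpha/(\alpha+1)}.$$

This proves the proposition. ∎

**Proof of Theorem 2.** Let $\psi=2\psi_n+1/n$ and $h=n(\vartheta+\psi)\ge1$. Let $q'$ be the largest scale not exceeding $c_1n$. Choose a scale $k\le q'$ maximizing $\min(w_k,hw_k^2/k)$, and put the single weight $\pi_k=\min(1,hw_k/k)$ on it. Then $J$ equals this maximum and (7) holds.

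Let $k_0\le q'$ be the largest scale with $hw_{k_0}\ge k_0$. Then $w_{k_0}\le J$. The terms $hw_j^2/j$ for $k_0<j\le q'$ are at most $J$, and they form a geometric sequence with ratio $2^{2\kappa-1}\ne1$. Hence $I_{q'}(h)\le CJ$.

For large $n$, the grid contains a suitable $N$ and a value $\mu\in[k^{-\eta},2k^{-\eta}]$. By (6) and Lemma 4, one candidate has risk $O(\psi)$.

Condition on the first three parts of the sample. Consider a candidate with loss $\ell$, and let $D_i$ be its prediction minus $\Theta\xi_i$ on the fourth part. Up to a term common to all candidates, its mean validation error is

$$\hat\ell=m^{-1}\sum_i\big(\|D_i\|^2-2\langle D_i,\epsilon_i\rangle\big).$$

The $D_i$ are Gaussian and $\|\Sigma\|\le1$. The summands therefore have mean $\ell$ and subexponential norm at most $C(\ell+\sqrt\ell)$. For $1\le x\le cm$, Bernstein's inequality gives

$$|\hat\ell-\ell|\le\ell/2+Cx/m$$

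with probability at least $1-2e^{-x}$. There are $O\{(\ln n)^3\}$ candidates. By a union bound, the selected loss is at most three times the smallest loss plus $O_p\{(\ln\ln n)/n\}$. ∎
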